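# A short proof of identification for monotone scalar hybrid trees with generic white boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar hybrid model composes known functions (white boxes) and unknown functions (black boxes) along a tree. Suppose that all boxes are monotone and of class $C^\nu$, $\nu\ge5$, and that the white boxes are generic and have at least two inputs each. A theorem of Fiedler and Schuppert then states that the jets of the input-output function along a transverse data base with connected level sets determine the black boxes on their input data, up to calibrations between consecutive black boxes. Unique extrapolation to the set spanned by the data base follows.

We give a short, elementary proof. The normal forms, differential invariants, and infinite-dimensional transversality of the original argument are replaced by one count of Taylor coefficients. The boxes are identified independently of each other, with no recursion over layers.

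## 1 Introduction

Measurements of an industrial process tend to accumulate near a thin subset of its many-dimensional input space. An unstructured fit to such data says little about inputs elsewhere. Often, however, the flowsheet of the process is known, and so are some of its units. Fiedler and Schuppert [3, theorem 1.1] showed that this knowledge can suffice to identify the remaining units, and hence to extrapolate. The result had been announced in [10]. Our purpose is to simplify its proof.

The background is the theory of superpositions, which grew out of Hilbert's thirteenth problem [4]. Every continuous function on a cube is a superposition of continuous functions of one variable and addition [6], whereas differentiability obstructs such representations [12]. For binary trees, the analytic superpositions are characterized locally, under a nondegeneracy condition, by differential equations [2]. These results address existence of a representation. Here existence is assumed, and the question is uniqueness.

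We now describe the setting of [3]. Let $\Gamma$ be a finite tree, oriented towards its root $N$. A vertex $j\neq N$ has a *successor* $s(j)$, and $p_j:=s^{-1}(j)$ is the set of *predecessors* of $j$. The vertices without predecessors form the set $\ell_0$ of *inputs*. All other vertices, among them $N$, are *boxes*. Each box is either *black*, $j\in B$, or *white*, $j\in W$.

A *structured hybrid model* assigns a function $u_j\in C^\nu(\mathbb R^{|p_j|},\mathbb R)$ to each box. The signals of the model are the following functions of the global input $z\in\mathbb R^{|\ell_0|}$. For $j\in\ell_0$ let $x_j(z):=z_j$, and for boxes let

$$x^j:=(x_i)_{i\in p_j},\qquad x_j:=u_j\circ x^j. \tag{1.1}$$

The *input-output function* is $h:=x_N$.

The first assumption is *monotonicity* of all boxes:

$$u_j\in X_{|p_j|},\qquad X_n:=\{\psi\in C^\nu(\mathbb R^n,\mathbb R);\ \partial_1\psi,\dots,\partial_n\psi\text{ vanish nowhere}\}. \tag{1.2}$$

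The second assumption is *genericity* of the white boxes:

$$|p_j|\ge2\quad\text{and}\quad u_j\in R_{|p_j|},\qquad\text{for all } j\in W. \tag{1.3}$$

As in [3, section 4], $R_n$ is a suitable residual subset of $X_n$, that is, it contains a countable intersection of open dense sets. Our set $R_n$ will be residual for both the weak and the strong Whitney $C^\nu$ topology.

The remaining assumptions concern the *data base* $D$, a connected embedded $C^\nu$ submanifold of $\mathbb R^{|\ell_0|}$. For all $j\in B$ we require that

$$x^j|_D:D\to\mathbb R^{|p_j|}\ \text{ is a submersion}, \tag{1.4}$$

$$\text{the level sets of } x_j|_D\ \text{ are connected or empty}. \tag{1.5}$$

Condition (1.4) expresses transversality of $D$ to the fibers of $x^j$. The *minimally transverse* data bases of [3] are those of the least possible dimension, $\dim D=\max_{j\in B}|p_j|$. Larger dimensions are also allowed below. The *input data* of box $j$ and the *spanned set* are

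$$D_j:=x^j(D),\qquad \bar D:=\{z;\ x^j(z)\in D_j\text{ for all }j\in B\}. \tag{1.6}$$

A signal which passes from one black box to another can be rescaled without affecting $h$. Accordingly, a *trivial calibration* is a family $(\sigma_i)_{i\in\Gamma}$ of the following kind. If $i$ and $s(i)$ are both black, then $\sigma_i$ is a $C^\nu$ diffeomorphism from the open interval $x_i(D)$ onto an open interval. At every other vertex, including the root, $\sigma_i$ is the identity of $\mathbb R$. We write $\sigma^j$ for the map which applies $\sigma_i$ to the $i$-th argument of box $j$, for each $i\in p_j$.

**Theorem 1.1** (Fiedler and Schuppert) *Let $\nu\ge5$. There exist residual sets $R_n\subset X_n$, $n\geq2$, with the following property. Let a model $(u_j)$ and a data base $D$ satisfy (1.2)–(1.5). Let $(\tilde u_j)$ be any $C^\nu$ model on the same tree, with the same white boxes, whose input-output function $\tilde h$ has the same 5-jet as $h$ at every point of $D$.*

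*Then there is a trivial calibration such that*

$$\tilde D_j=\sigma^j(D_j)\qquad\text{and}\qquad \tilde u_j\circ\sigma^j=\sigma_j\circ u_j\ \text{ on }D_j,\qquad\text{for all }j\in B. \tag{1.7}$$

*Moreover $\tilde h=h$ on the spanned set $\bar D$.*

Tildes always refer to the second model. Our statement makes two conventions explicit: calibrations are defined on the range of the data, and genericity concerns a white box on its whole domain. Examples in section 5 show that the theorem has to be read in this way.

The proof in [3] constructs a local normal form for a white box under changes of scale in its inputs and its output. It extracts $2n+1$ invariants from this normal form, and shows that they generically separate the points of $\mathbb R^n$. The tree is then identified layer by layer. Our observation is that invariants are not needed. A coincidence between two points of a white box can be parametrized directly, by the two points and the changes of scale. These parameters are fewer than the Taylor coefficients they have to match.

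From [3] we keep the black-white-black tree, the level set argument for black boxes, and the plan of separating two points by perturbing near one of them, as in Whitney's embedding theorem. The level set argument is classical; compare Leontief [7]. Counting Taylor coefficients to exclude a superposition is an idea associated with Hilbert [4]. Our lemma 3.1 is an elementary instance of the multijet transversality method [9]. It parallels the generic absence of local isometries [11] and of local conformal maps [8]. None of these results is invoked. Beyond calculus, the proof uses only two standard facts [5, chapters 2 and 3]:

- (a) Smooth functions are dense in $C^\nu(\mathbb R^n,\mathbb R)$, in the strong topology.
- (b) The image of an open subset of $\mathbb R^m$ under a $C^1$ map to $\mathbb R^M$ has measure zero if $m<M$.

In section 2 we define $R_n$ and compare the two models at a single box. Section 3 shows that $R_n$ is residual. We prove theorem 1.1 in section 4, and discuss the argument in section 5.

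## 2 Reduction to single boxes

We call $\psi\in X_n$ *rigid* if the following implication holds for all $a\in\mathbb R^n$:

$$\psi\ \text{ and }\ \tau\circ\psi\circ\rho\ \text{ have the same 5-jet at }a\quad\Longrightarrow\quad\rho(a)=a. \tag{2.1}$$

Here $\rho(y)=(\rho_1(y_1),\dots,\rho_n(y_n))$, and $\rho_i,\tau$ are arbitrary $C^5$ functions of one variable, defined near $a_i$ and $\psi(\rho(a))$, respectively. Let $R_n$ be the set of rigid functions.

For the rest of this section, consider two models as in theorem 1.1. Let $J_j\subset\ell_0$ be the set of inputs whose path to the root contains $j$. The signals $x_j,\tilde x_j$ depend on these inputs only. By (1.2) and the chain rule,

$$\partial x_j/\partial z_\iota\neq0\qquad\text{for }\iota\in J_j. \tag{2.2}$$

Fix a box $j$ and a point $z\in D$. Let $E$ be the affine subspace through $z$ on which only the inputs in $J_j$ vary. Because $\Gamma$ is a tree, each box on the path from $s(j)$ to $N$ has only one argument which varies on $E$. Composing these functions of one variable, we obtain $v,\tilde v\in C^\nu(\mathbb R,\mathbb R)$ such that

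$$h=v\circ x_j,\qquad\tilde h=\tilde v\circ\tilde x_j\qquad\text{on }E. \tag{2.3}$$

For $j=N$ we take $v=\tilde v=\mathrm{id}$. In all cases $v'\neq0$, by (1.2).

**Lemma 2.1** *If $j$ is white, then $\tilde x^j=x^j$ and $\tilde x_j=x_j$ on $D$.*

**Proof:** Let $\psi:=u_j=\tilde u_j$, and label the predecessors of $j$ by $1,\dots,n$. The sets $J_1,\dots,J_n\subset J_j$ are disjoint. Choose one input $t_i$ from each, and freeze all other inputs at their values in $z\in D$. Then $x^j$ becomes a map of the form $w(t)=(w_1(t_1),\dots,w_n(t_n))$, with $w_i'\ne0$ by (2.2). Likewise $\tilde x^j$ becomes a componentwise map $\tilde w$. By (2.3), the two black-white-black trees

$$v\circ\psi\circ w\qquad\text{and}\qquad\tilde v\circ\psi\circ\tilde w \tag{2.4}$$

are restrictions of $h$ and $\tilde h$. Their 5-jets therefore agree at the point corresponding to $z$. Composing with the local inverses of $v$ and $w$, we see that

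$$\psi\qquad\text{and}\qquad(v^{-1}\circ\tilde v)\circ\psi\circ(\tilde w\circ w^{-1}) \tag{2.5}$$

have the same 5-jet at $a=x^j(z)$. Rigidity gives $a=\tilde w(w^{-1}(a))=\tilde x^j(z)$. Applying $\psi$ yields $x_j(z)=\tilde x_j(z)$. ∎

**Lemma 2.2** *If $j$ is black, then $\tilde x_j=\sigma_j\circ x_j$ on $D$, for a $C^\nu$ diffeomorphism $\sigma_j:x_j(D)\to\tilde x_j(D)$ of open intervals.*

**Proof:** Differentiating (2.3) at $z\in D$ gives

$$v'(x_j(z))\,dx_j(z)=\tilde v'(\tilde x_j(z))\,d\tilde x_j(z). \tag{2.6}$$

Indeed this holds in the directions of $E$, and both sides vanish in the other coordinate directions. The left side is nonzero. Hence $d\tilde x_j(z)$ is a nonzero multiple of $dx_j(z)$.

Let $f:=x_j|_D$ and $\tilde f:=\tilde x_j|_D$. By (1.2) and (1.4), $f$ is a submersion. Its image is therefore an open interval, and its level sets are submanifolds. They are connected by (1.5), and $d\tilde f$ vanishes along them by (2.6). Thus $\tilde f=\sigma_j\circ f$ for some function $\sigma_j$ on $f(D)$. Locally $f$ has a $C^\nu$ right inverse $\gamma$, so $\sigma_j=\tilde f\circ\gamma$ is of class $C^\nu$. Since $d\tilde f\neq0$, we have $\sigma_j'\ne0$ on the whole interval $f(D)$. ∎

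## 3 Genericity

It remains to show that rigidity is typical. We encode all possible violations of (2.1) as zeros of one finite-dimensional map, and remove these zeros by a translation.

**Lemma 3.1** *For $n\ge2$ and $\nu\ge5$, the set $R_n$ is residual in $X_n$, in both the weak and the strong topology.*

**Proof:** Let $\Theta$ be the set of tuples $\theta=(a,b,r_0,\dots,r_n)$, where $a\neq b$ are points of $\mathbb R^n$, and the $r_i$ are polynomials in one variable of degree at most 5, without constant term. Let $P$ be the space of polynomials in $n$ variables of degree at most 5, without constant term. Then $\Theta$ is an open subset of a Euclidean space, and

$$\dim\Theta=2n+5(n+1)\ <\ \binom{n+5}{5}-1=\dim P. \tag{3.1}$$

For $n=2$ this reads $19<20$. From $n$ to $n+1$, the left side grows by $7$ and the right side by $\binom{n+5}{4}\geq35$.

For a function $f$ of $y\in\mathbb R^n$, take its Taylor polynomial of order 5 at $a$, expand it in powers of $y$, and delete the constant term. Call the result $T_af\in P$. Note that $T_aq=q$ for $q\in P$. For $\psi\in X_n$ define $F_\psi:\Theta\to P$ by

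$$\begin{aligned}\psi_\theta(y)&:=r_0\Big(\psi\big(b_1+r_1(y_1-a_1),\dots,b_n+r_n(y_n-a_n)\big)\Big),\\ F_\psi(\theta)&:=T_a(\psi_\theta-\psi).\end{aligned} \tag{3.2}$$

By the chain rule, $F_\psi(\theta)$ depends polynomially on $\theta$ and on the 5-jets of $\psi$ at $a$ and $b$.

Suppose (2.1) fails, with $b:=\rho(a)\neq a$. Replacing $\rho_i$ and $\tau$ by their Taylor polynomials of order 5 does not change the 5-jet of $\tau\circ\psi\circ\rho$ at $a$. The composition then equals some $\psi_\theta$ plus a constant, and so $F_\psi(\theta)=0$. Therefore $\psi$ is rigid whenever $F_\psi$ has no zero.

Cover $\Theta$ by countably many closed balls $K\subset\Theta$, each so small that its projections $A$ and $A'$ to the components $a$ and $b$ are disjoint. It suffices to show that every set

$$U_K:=\{\psi\in X_n;\ F_\psi\text{ has no zero in }K\} \tag{3.3}$$

is weakly open and strongly dense, because it is then open and dense in both topologies. Openness holds since $\min_K|F_\psi|$ is continuous under uniform convergence of the 5-jets of $\psi$ on the compact set $A\cup A'$.

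For density, let $U\subset X_n$ be nonempty and strongly open. As $X_n$ is strongly open in $C^\nu$, fact (a) provides a smooth $\psi\in U$. Choose a smooth function $\chi$ of compact support, with $\chi=1$ near $A$ and $\chi=0$ near $A'$. Then $\psi+\chi q\in U$ for all small $q\in P$. For $\theta\in K$, this perturbation adds $q$ near $a$ and changes nothing near $b$. Hence

$$F_{\psi+\chi q}=F_\psi-q\qquad\text{on }K. \tag{3.4}$$

The map $F_\psi$ is smooth. By (3.1) and fact (b), its image has measure zero in $P$. Any small $q$ outside this image gives $\psi+\chi q\in U\cap U_K$. ∎

## 4 Proof of theorem 1.1

The sets $R_n$ are residual by lemma 3.1. If $i$ and $s(i)$ are both black, take $\sigma_i$ from lemma 2.2. At all other vertices let $\sigma_i:=\mathrm{id}$. This is a trivial calibration, and

$$\tilde x_i=\sigma_i\circ x_i\quad\text{on }D,\qquad\text{for all }i\in\Gamma. \tag{4.1}$$

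Indeed, (4.1) is trivial at the inputs and holds at the root by assumption. If $i$ or $s(i)$ is white, it is lemma 2.1. The remaining case is lemma 2.2.

For $j\in B$, equation (4.1) gives $\tilde x^j=\sigma^j\circ x^j$ on $D$, and then

$$\tilde u_j\circ\sigma^j\circ x^j=\tilde x_j=\sigma_j\circ u_j\circ x^j\qquad\text{on }D. \tag{4.2}$$

This proves (1.7).

Finally let $z\in\bar D$. We claim that $\sigma_j(x_j(z))$ is defined and equals $\tilde x_j(z)$, for all $j$. This is clear at the inputs. If it holds at the predecessors of a box $j$, then

$$\tilde x_j(z)=\tilde u_j\big(\sigma^j(x^j(z))\big)=\sigma_j\big(u_j(x^j(z))\big)=\sigma_j(x_j(z)). \tag{4.3}$$

For black $j$ the middle equality is (1.7), because $x^j(z)\in D_j$. For white $j$ it holds because $\tilde u_j=u_j$ and $\sigma^j,\sigma_j$ are identities. The claim follows by induction. At the root it reads $\tilde h(z)=h(z)$, and the theorem is proved. ∎

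## 5 Summary and discussion

A rigid white box reveals its own inputs through the 5-jet of $h$ at a single point, wherever it sits in the tree. Every internal signal which touches no white box joins two black boxes, and first derivatives determine it up to calibration. Rigidity is generic by the count (3.1). Since $X_n$ is a Baire space in the strong topology [5, chapter 2], rigid functions are in particular dense.

Several steps of [3] have become unnecessary:

- existence and jet uniqueness of the normal form, including the linearization of a scalar diffeomorphism;
- its final normalization, which requires a certain Taylor coefficient to be nonzero;
- its differentiable dependence on the white box, and the transversality theorem in function space;
- the passage of the hypotheses from one layer to the next.

The explicit invariants of [3] retain their value for computation. We offer no substitute for those formulas.

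The proof also locates the role of each hypothesis. Assumptions (1.4), (1.5) enter only at black boxes with a black successor. If there are none, $D$ may be an arbitrary set. The order 5 enters only through (3.1). For a white box with $n$ inputs, any order $k$ with $2n+k(n+1)<\binom{n+k}{k}-1$ will do. This allows $k=3$ for $n\geq3$ and $k=2$ for $n\ge6$, in agreement with the number of invariants in [3, corollary 3.4].

We close with the two conventions mentioned after theorem 1.1. First, calibrations are introduced in [3, (1.14)] as diffeomorphisms of the real line. On each compact subinterval of $x_i(D)$, our $\sigma_i$ does agree with such a diffeomorphism. On the whole interval this may be impossible. Take two consecutive black boxes, $D=\mathbb R$, and

$$h(z)=\arctan(e^z)=\frac\pi2-\arctan(e^{-z}). \tag{5.1}$$

Both models satisfy all hypotheses. The calibration from $e^z$ to $e^{-z}$ is $t\mapsto1/t$ on $(0,\infty)$, which has no continuous extension to $\mathbb R$.

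Second, genericity is phrased in [3, (1.11)] in terms of the restrictions $u_j|_{D_j}$, but is used in [3, section 4] on all of $\mathbb R^n$. Lemma 2.1 needs (2.1) only for $a\in D_j$ and $\rho(a)\in\tilde D_j$. A condition near $D_j$ alone, however, cannot suffice. To see this, let $\psi\in X_n$ be arbitrary, $Q=(-1,1)^n$, and $\mathbf e=(1,\dots,1)$. Choose a smooth function $g$ with $0\le g'\le1$, with $g(t)=t$ for $t\le1$, and with $g(t)=2$ for $t\ge3$. Letting $g$ act componentwise, put

$$\phi(y):=\psi(g(y))+\psi(y-g(y)-2\mathbf e)-\psi(-2\mathbf e). \tag{5.2}$$

Then $\phi\in X_n$, because $\partial_i\phi$ is a convex combination of two values of $\partial_i\psi$. On $Q$ we have $\phi=\psi$ and $\phi(\cdot+4\mathbf e)=\phi+\text{const}$. Now use $\phi$ as the white box $j$ of a black-white-black tree with $D_j\subset Q$. Adding 4 to each inner black box, and absorbing the constant in the outer one, produces a second solution, whatever $\psi|_Q$ may be.

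Finally, for $n=2$ the coordinate lines and the level curves of $\psi$ form a planar 3-web. Normal forms of the kind used in [3] are classical in that context; see [1] and the references there. Rigidity says that this web, with its three foliations labeled, looks different at any two points, already to fifth order.

## References

[1] J.-P. Dufour. Symmetries of 3-webs around a point. arXiv:2501.17066 (2025).

[2] R. Farhoodi, K. Filom, I. S. Jones and K. P. Kording. On functions computed on trees. arXiv:1904.02309 (2019).

[3] B. Fiedler and A. Schuppert. Local identification of scalar hybrid models with tree structure. *IMA J. Appl. Math.*, **73**:449–476 (2008). Numbering refers to the preprint of October 2004.

[4] D. Hilbert. Mathematical problems. *Bull. Amer. Math. Soc.*, **8**:437–479 (1902).

[5] M. W. Hirsch. *Differential Topology*. Springer-Verlag, New York, 1976.

[6] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *AMS Transl., Ser. II*, **28**:55–59 (1963).

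[7] W. Leontief. A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. *Bull. Amer. Math. Soc.*, **53**:343–350 (1947).

[8] T. Liimatainen and M. Salo. Nowhere conformally homogeneous manifolds and limiting Carleman weights. arXiv:1011.2507 (2010).

[9] J. N. Mather. Stability of $C^\infty$ mappings V: Transversality. *Adv. Math.*, **4**:301–336 (1970).

[10] A. Schuppert. Extrapolability of structured hybrid models: A key to optimization of complex processes. In B. Fiedler et al., editors, *International Conference on Differential Equations*, pages 1135–1151. World Scientific, Singapore, 2000.

[11] T. Sunada. Riemannian coverings and isospectral manifolds. *Ann. of Math.*, **121**:169–186 (1985).

[12] A. G. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR*, **95**:701–704 (1954).
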